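# Provable Non-negative Matrix Factorization with Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization seeks a feature matrix $A^*$ from samples $y=A^*x$ with sparse non-negative weights $x$. Li and Liang (2017) proved that alternating gradient descent succeeds given a warm start and an upper bound on pairwise correlations, with an error proportional to the noise in one sample. We remove the warm start and the correlation bound. We assume instead that the samples lacking a feature span the other features, and show that the cost is governed by one parameter $\kappa$, the sparsity divided by the conditioning. With $D$ features, we compute in time $e^{O(\kappa)}\mathrm{poly}(D)$ a list containing an exact decoder for each of them, and this dependence on $\kappa$ is optimal. An identifiability condition, which holds for all continuous weights, then singles out the ground-truth. For identifiable binary weights we also remove the noise floor. Polynomially many samples give any desired accuracy, at every level of Gaussian noise or from four-word documents, in time $e^{\mathrm{poly}(\kappa)}$ times a fixed polynomial.

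## 1 Introduction

Non-negative matrix factorization (NMF) explains each observation as a non-negative combination of a few unknown features. In applications the features rarely occur independently. A document on one topic may nearly always discuss a second topic too, and one would still like to tell the two apart.

Li and Liang (2017) studied this question in the model $y=A^*x$, where $A^*\in\mathbb R^{W\times D}$ is any matrix of rank $D$ and the distribution of $x\in[0,1]^D$ is unknown. Their general correlation conditions (GCC) read
$$\|x\|_1\le r,\qquad \mathbb E[x_i^2]\le \tfrac{2k}{D},\qquad \mathbb E[x_ix_j]\le \tfrac{m}{D^2}\ \ (i\ne j),\qquad \mathbb E[xx^\top]\succeq \tfrac{k\lambda}{D}I .$$
Their guarantee has three limitations:

- It needs an initial matrix close to $A^*$.
- The relative correlation $m/(kD)$ must be $O(\lambda^4/r^5)$ for binary weights, and must decay with $D$ for continuous weights.
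- Under noise, the error bound does not tend to zero as the sample grows.

We show that none of these limitations is inherent in their main regime of interest, where $r$ and $\lambda$ are constants, and we determine the price of unrestricted correlation outside that regime.

### 1.1 Contributions

#### 1.1.1 Handling arbitrary correlations

We drop the parameter $m$. In its place we require the last GCC inequality to hold on each facet $\{x_i=0\}$. For continuous weights, this is a quantitative way of saying that no feature implies another. One feature may accompany another in 99% of its occurrences, and the non-zero weights may depend on each other.

#### 1.1.2 Exact recovery without initialization

Let $\kappa=r/\lambda$. Choose $D$ samples with probability proportional to their squared determinant, and invert them. We show that each true decoder appears exactly as a row of the inverse with probability at least $e^{-4\kappa}$. This gives exact recovery in polynomial time up to $\kappa=O(\log D)$ (Theorem 1).

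#### 1.1.3 Removing the noise floor

Our main technical contribution is a search procedure that uses only moments of order at most four. It therefore works when a single sample says almost nothing about its weights. For binary weights it recovers $A^*$ to any accuracy at any noise level (Theorem 2 and Corollary 3). For continuous weights bounded away from zero, it tolerates noise of norm about $\sqrt{W/\log W}$ times $\sigma_{\min}(A^*)$ (Theorem 4). In both cases the exponent of $D$ is an absolute constant.

#### 1.1.4 Matching lower bounds

The list in Theorem 1 must have size $2^{\Omega(r)}$ even for constant $\lambda$. Under the randomized Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(\kappa)}\mathrm{poly}(D)$, even on identifiable binary instances (Theorem 5).

The algorithm of Li and Liang is polynomial in $r$ when it applies, and it allows some adversarial noise. Our results do not replace theirs in those two respects. We also make no claim that the moment algorithm is practical.

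## 2 Related Work

**Practical algorithms.** Most solvers alternate between the two factors (Lee and Seung, 2001). Guarantees from a warm start are known for independent weights (Li et al., 2016) and under GCC (Li and Liang, 2017).

**Theoretical analysis.** Worst-case NMF algorithms take time exponential in $D$, while separable instances are easy (Arora et al., 2012a; Moitra, 2013). The closest noiseless result is due to Ge and Zou (2015), who identified the condition that no feature implies another. Their algorithm needs points in general position and many samples with exactly the same support, which can take $D^{\Omega(r)}$ samples. A quantitative non-implication condition also appears in Peng et al. (2026).

Recovering weights as sparse vectors in a row space goes back to Spielman et al. (2012), who assume random coefficients. Barak et al. (2015) and Ma et al. (2016) allow dependence, but need small correlations and vanishing non-square moments. The algorithm of Awasthi and Vijayaraghavan (2018) allows arbitrary supports, provided the values are random and some supports are random too.

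**Binary weights.** Slawski et al. (2013) and Jaffe et al. (2018) allow arbitrary dependence under a rigidity condition, which we adapt. The latter estimator is consistent at every Gaussian noise level and is the closest predecessor of Theorem 2. Both take time exponential in $D$. Gu et al. (2026) obtain polynomial time given samples with a single active feature and enough signal to decode individual samples.

**Topic modeling.** Known guarantees for short documents restrict either the prior (Anandkumar et al., 2012; Arabshahi and Anandkumar, 2017) or the topic matrix (Arora et al., 2012b; Huang et al., 2016). Corollary 3 needs neither a parametric prior nor anchor words.

**Techniques.** Hardt and Moitra (2013) use uniformly random $D$-subsets for subspace recovery. Our use of volume sampling is a linear analogue of finding small cuts through spanning trees that rarely cross them (Karger, 2000). Contracting a moment tensor with a Gaussian vector, and waiting for a rare alignment, is an idea of Barak et al. (2015) and Ma et al. (2016). We add a test that certifies partial progress, so that the waiting times add instead of multiplying.

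## 3 Problem and Definitions

Unmarked norms are Euclidean or spectral. We write $P_U$ for the projection onto a subspace $U$, and $\mathrm{eig}_j$ for the $j$-th largest eigenvalue. Running times count real arithmetic operations, eigendecompositions and random draws. The matrix $A^*$ has rank $D\ge2$, and the parameters below are known.

**Definition 1 (Facet conditions, FC).** The weights satisfy $(r,p,\lambda)$-FC, with $r\ge1$, if:

1. $x\in[0,1]^D$ and $\|x\|_1\le r$.
2. $\Pr[x_i\ne0]\le p$ for all $i$.
3. $\mathbb E[xx^\top]\succeq\lambda pI$.
4. $\mathbb E[\langle w,x\rangle^2\,\mathbf 1_{x_i=0}]\ge\lambda p\sum_{j\ne i}w_j^2$ for all $i$ and $w$.

We put $\kappa=r/\lambda$. Note that $1/\kappa\le\lambda\le1$.

Some form of condition 4 is needed. If it fails for every $\lambda>0$, then a non-zero combination $h$ of the other weights vanishes whenever $x_i$ does, and $x_i+\varepsilon h$ is as sparse as $x_i$.

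A *functional* is a random variable $g=\langle w,x\rangle$. A *decoder* of feature $i$ is a vector $b$ such that $\langle b,A^*x\rangle$ is a positive multiple of $x_i$. FC suffices to list the decoders. Choosing among the listed vectors requires identifiability, for which we use two notions.

**Definition 2 (Unambiguous weights).** A non-zero functional $g$ is *feature-like* if $\Pr[g\ne0]\le4p$ and, for every functional $h$,
$$\mathbb E[h^2\mathbf 1_{g=0}]\ge\tfrac1{4\kappa}\min_c\mathbb E[(h-cg)^2].$$
The weights are *unambiguous* if every feature-like functional is a multiple of some $x_i$.

**Definition 3 (Rigid weights).** Binary weights are *$\delta$-rigid* if the following holds for every $g=\langle w,x\rangle$. If $\mathbb E[g^2]\le2p$ and $\mathbb E[(g^2-g)^2]\le\delta p$, then each $w_i$ is within $1/(4r)$ of $\{0,1\}$.

Thus a sparse and nearly binary functional must be close to a sum of features. Allowing sums accommodates features that never occur together.

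**Proposition 1 (Examples).**

(a) Let conditions 1 and 2 hold, and let the support of $x$ have any distribution with $\Pr[x_j\ne0,x_i=0]\ge\theta p$ for all $i\ne j$. Given the support, let the non-zero weights have a joint density and covariance at least $s^2I$. Then $x$ satisfies $(r,p,\theta s^2)$-FC and is unambiguous.

(b) Take any random binary vector with at most $r$ ones and all marginals equal to $p$, and delete each one independently with probability $\theta$. The result satisfies $(r,p,\theta^2(1-\theta))$-FC and is $\theta^2(1-\theta)^2/(256r^5)$-rigid.

(c) The distributional hypotheses of the binary and general theorems of Li and Liang (2017), with a small enough constant in the bound on $m$, imply $(r,6k/D,\lambda/12)$-FC and unambiguity. In the binary case they also imply $\Omega(\lambda/r^2)$-rigidity.

**Whitened coordinates.** Write $\int h=\mathbb E[h]/p$, $G=\int xx^\top$ and $S_i=\{x_i\ne0\}$. A *whitening* is an invertible linear image $z$ of $x$ with $\int zz^\top=I$. Define $f_i$ by $x_i=\langle f_i,z\rangle$, and put
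$$F=[f_1,\dots,f_D],\qquad u_i=\frac{f_i}{\|f_i\|},\qquad T_i=\int_{S_i}zz^\top,\qquad \Psi(H)=\int (z^\top Hz)\,zz^\top .$$

## 4 Algorithm

The first algorithm is for noiseless samples.

> **Algorithm 1 (Volume decoding).**
>
> 1. Draw $n=O(\kappa p^{-1}\log D)$ samples. Express them, and all later samples, in a basis of their span. Let $Y$ be the resulting $D\times n$ matrix.
> 2. Repeat $\lceil e^{4\kappa}\ln(100D)\rceil$ times: draw a $D$-subset $\mathcal B$ with probability proportional to $\det(Y_{\mathcal B})^2$, and add the rows of $Y_{\mathcal B}^{-1}$ to a list $\mathcal L$.
> 3. Draw $O(\kappa^4p^{-1}\log D)$ fresh samples. Keep $b\in\mathcal L$ if $\langle b,y\rangle\ne0$ for at most a $2p$ fraction of them, and the second smallest eigenvalue of $(\sum yy^\top)^{-1}\sum_{\langle b,y\rangle=0}yy^\top$ is at least $1/(2\kappa)$.
> 4. Retain one vector per direction, invert the matrix with these rows, and return to the original coordinates.

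The second algorithm takes estimates of $\mathbb E[(A^*x)^{\otimes j}]$ for $j=2,3,4$. From these it computes symmetric tensors $\hat Z_3,\hat Z_4$ and a matrix $\hat K$. They are within a small error $\xi$ of $\int z^{\otimes3}$, $\int z^{\otimes4}$ and the matrix $K$ with $A^*x=Kz$ (Lemma 8). Define
$$\hat\Psi(H)=\hat Z_4(H,\cdot,\cdot)+\xi\,\mathrm{tr}(H)\,I .$$
Let $\mathrm{Top}_\theta(H)$ be the span of the eigenvectors of $H$ with eigenvalue above $\theta^2$. We use two operations on subspaces and one test, with constants fixed in Section A.3:

- $\mathrm{Expand}(U)=\mathrm{Top}_{\beta\varepsilon_0/2}(\hat\Psi^{\ell}(P_U))$, where $\hat\Psi^\ell$ is the $\ell$-fold composition.
- $\mathrm{Shrink}(U)=\mathrm{Top}_{6\sqrt\kappa}(\hat\Psi(\omega\omega^\top))$, for a fresh $\omega\sim\mathcal N(0,P_U)$.
- $U$ is *live* if $\|\hat\Psi(P_U)\|\ge1/(4\kappa)$.

A local routine Finish (Section A.4) refines a guess or rejects it. For binary weights it is gradient descent on $\int(g^2-g)^2$.

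> **Algorithm 2 (Moment search).** For $a=1,\dots,D$, let $N=\{\hat f_1,\dots,\hat f_{a-1}\}^\perp$, set $U\leftarrow N$, and repeat the following until $\hat f_a$ is defined.
>
> 1. Obtain $V$ from $\mathrm{Expand}(U)$ by $J$ applications of Shrink.
> 2. If $\dim U>d_0$: replace $U$ by $P_NV$, provided $P_NV$ is live and has dimension at most $\frac12\dim U$.
> 3. Otherwise: run Finish on a uniform point of the unit ball of $V$. If it returns $\hat v$ with $\|P_N\hat v\|\ge\sqrt\lambda/2$, set $\hat f_a=\hat v$.
>
> Output $A=\hat K\,[\hat f_1,\dots,\hat f_D]^{-\top}$.

## 5 Result for A Simplified Case

We begin with noiseless data and general real weights.

**Theorem 1 (Main, noiseless).** Let $y=A^*x$, where $x$ satisfies $(r,p,\lambda)$-FC. Algorithm 1 runs in time $e^{4\kappa}\mathrm{poly}(W,\kappa,1/p)$. With probability at least $0.9$, the list $\mathcal L$ contains a decoder of every feature and, if the weights are unambiguous, the output equals $A^*$ up to permutation and positive scaling of the columns.

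For constant $\kappa$ and $p=\Omega(1/D)$, the algorithm uses $O(D\log D)$ samples.

### 5.1 Intuition

Suppose that exactly one of $D$ linearly independent samples contains feature $i$. The others span the hyperplane $x_i=0$, so one row of the inverse decodes $x_i$.

A uniformly random set of $D$ sparse samples is typically singular, since it misses some features altogether. Volume sampling enforces independence while keeping small the number of samples that contain any given feature.

### 5.2 Proof Sketch

Delete coordinate $i$ from the weights. Let $H_0$ and $H_1$ be the second moment matrices of the samples without and with feature $i$. By the Cauchy–Binet formula, the event above has probability at least
$$\frac{\det H_0}{\det(H_0+H_1)}\ge\exp\big(-\mathrm{tr}(H_0^{-1}H_1)\big).$$
Condition 4 bounds $H_0$ from below, and sparsity bounds the trace of $H_1$. The correlations determine how this trace is distributed among the features, but the bound depends only on its total.

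## 6 More General Results

Assume that the singular values of $A^*$ lie in $[1/\chi,\chi]$. Let $M$ be the sum of $W,\chi,\kappa,1/p,1/\epsilon$ and of whichever of $1/\delta,\sigma,1/\alpha,L$ occur in the statement. Every exponent of $M$ is an absolute constant.

### 6.1 Robustness to Noise

**Theorem 2 (Main, binary).** Let $x\in\{0,1\}^D$ satisfy $(r,p,\lambda)$-FC and be $\delta$-rigid. Given the moments of $A^*x$ of orders $2,3,4$ to entrywise accuracy $M^{-C}$, Algorithm 2 outputs $A$ with
$$\|A-A^*\Pi\|\le\epsilon$$
for a permutation matrix $\Pi$. Its expected running time is $\exp(\tilde O(\kappa^6))\,M^{O(1)}$.

**Corollary 3.** For such weights, $M^{O(1)}$ samples give the same accuracy and time bound, with probability at least $0.9$, in either of these models:

1. $y=A^*x+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of $x$, and $\sigma$ is known and arbitrary.
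2. The columns of $A^*$ are distributions over words, $\|x\|_1=r$, and each sample consists of four independent words drawn from $A^*x/r$.

### 6.2 Result for General $x$

The search itself does not need binary weights. A different Finish routine gives the following.

**Theorem 4 (Noise, continuous).** Let $x$ satisfy $(r,p,\lambda)$-FC, with $x_i\in\{0\}\cup[\alpha,1]$. Suppose that each $x_i$, given $x_i\neq0$ and the other weights, has density at most $L$. In the Gaussian model of Corollary 3, assume
$$\sigma\le c\,\alpha\sqrt\lambda\;\sigma_{\min}(A^*)/\sqrt{\log M}$$
for a small absolute constant $c$. With probability at least $0.9$, using time and samples $\exp(\mathrm{poly}(\kappa/\alpha))M^{O(1)}$, Algorithm 2 outputs $A$ with $\|A-A^*\Sigma\Pi\|\le\epsilon$. Here $\Pi$ is a permutation matrix and $\Sigma\succeq\sqrt\lambda I$ is diagonal.

### 6.3 Proof Sketch

The unknown matrix $T_i$ has top eigenvector $u_i$, spectral gap at least $1/\kappa$ and trace at most $\kappa$. The observable map $\Psi$ satisfies $\Psi(H)\succeq T_iHT_i$ for all $i$ at once, so it simulates power iteration on every $T_i$.

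Expand uses this to turn a weak correlation with $u_i$ into near containment. Shrink halves the dimension and preserves near containment with probability $e^{-\mathrm{poly}(\kappa)}$. Performing $\log D$ halvings blindly would succeed only with probability $D^{-\mathrm{poly}(\kappa)}$.

The key lemma (Lemma 12) says that every live subspace of $N$ is correlated with some undiscovered feature, by an amount depending only on $\kappa$. Liveness can be checked, so a failed halving is simply repeated. The feature being tracked may change from one halving to the next, which does no harm.

## 7 Lower Bounds

**Theorem 5.** Consider algorithms that, given noiseless samples with FC weights, output a list containing a decoder of every feature with probability at least $1/2$.

(a) For every power of two $r\ge2$, there is a binary $(r,\frac12,\frac14)$-FC instance on which the list has expected size at least $2^{2r-2}$.

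(b) Under randomized ETH, no such algorithm runs in time $2^{o(\kappa)}\mathrm{poly}(D)$. This holds even for binary $\Omega(1/D)$-rigid weights with $r=8$, $p=1$, $W=D$ and $\chi\le\mathrm{poly}(D)$. On these instances the same bound applies to recovering $A^*$ within $1/3$, up to permutation.

We do not know whether the exponent $\kappa^6$ in Theorem 2 can be reduced to $\kappa$, or whether continuous weights admit a subexponential algorithm.

## A Complete Proofs

### A.1 Whitened Coordinates

**Lemma 6.** Under FC, for every whitening:

1. $F^\top F=G$. The matrix $G$ is entrywise non-negative with row sums at most $r$, and $\lambda I\preceq G\preceq rI$.
2. $\lambda\le\|f_i\|^2\le1$ and $\|z\|^2\le\kappa$.
3. $0\preceq T_i\preceq I$, $\ \mathrm{tr}\,T_i\le\kappa$ and $T_iu_i=u_i$. On $u_i^\perp$, the norm of $T_i$ is at most $1-1/\kappa$.

*Proof.* Since $x=F^\top z$, we have $G=F^\top F$. Row $i$ of $G$ sums to $\int x_i\|x\|_1\le r$, and $G_{ii}\le\int_{S_i}1\le1$. Also $\|z\|^2=x^\top G^{-1}x\le r/\lambda$, which gives the trace bound.

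Next, $I-T_i=\int_{x_i=0}zz^\top$ annihilates $f_i$. For $v=Fw\perp f_i$, condition 4 and $G\preceq rI$ give
$$v^\top(I-T_i)v\ge\lambda\sum_{j\ne i}w_j^2\ge\frac\lambda r\|v-w_if_i\|^2\ge\frac{\|v\|^2}{\kappa}.\qquad\square$$

### A.2 Volume Decoding

We use two consequences of the matrix Chernoff and Bernstein inequalities (Tropp, 2012). Let $\hat H$ be the average of $n$ i.i.d. positive semidefinite matrices of dimension at most $D$, norm at most $R$ and mean $H$.

- If $H\succeq aI$, then $\hat H\succeq\frac a2I$ except with probability $De^{-na/(8R)}$.
- If $\|H\|\le1$ and $a\le1$, then $\|\hat H-H\|\le a$ except with probability $2De^{-na^2/(3R)}$.

**Lemma 7.** Let $X\in\mathbb R^{D\times n}$ have rank $D$ and columns $x^{(s)}$. Let $H_0$ and $H_1$ be the sums of $x^{(s)}_{-i}x^{(s)\top}_{-i}$ over the columns with $x_i^{(s)}=0$ and with $x^{(s)}_i\ne0$, respectively, and suppose $H_0\succ0$. Draw a $D$-subset $\mathcal B$ with probability proportional to $\det(X_{\mathcal B})^2$. With probability at least $\exp(-\mathrm{tr}(H_0^{-1}H_1))$, exactly one of its columns has $x_i\ne0$.

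*Proof.* Put $a=\sum_s(x^{(s)}_i)^2$. Expanding along row $i$ and applying Cauchy–Binet, the subsets in question have total weight $a\det H_0$. All subsets together have weight $\det(XX^\top)$, which is at most $a\det(H_0+H_1)$ by the Schur complement formula. The ratio is at least $1/\det(I+H_0^{-1/2}H_1H_0^{-1/2})$. Now apply $1+s\le e^s$ to each eigenvalue. $\square$

**Proof of Theorem 1.** By conditions 2 and 4 and the Chernoff bounds, with probability $0.99$ the following holds for all $i$: at most $2np$ samples contain feature $i$, and $H_0\succeq\frac12n\lambda pI$. Then the weight matrix $X$ has rank $D$, and
$$\mathrm{tr}(H_0^{-1}H_1)\le\frac{2npr}{n\lambda p/2}=4\kappa .$$
The determinants of $Y_{\mathcal B}$ and $X_{\mathcal B}$ are proportional, so Lemma 7 applies. When its event occurs, the row of $Y_{\mathcal B}^{-1}$ belonging to the exceptional sample vanishes on the hyperplane $x_i=0$ and equals $1$ on that sample. It is therefore a decoder. After all repetitions, every feature has a decoder in $\mathcal L$ with probability $0.99$. Each draw takes polynomial time (Deshpande and Rademacher, 2010).

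For step 3, fix $b\in\mathcal L$ and write $g=\langle b,y\rangle=\langle v,z\rangle$. The matrix $\int_{g=0}zz^\top$ annihilates $v$. Hence its second smallest eigenvalue $\gamma$ is the best constant in the inequality of Definition 2. For a decoder, $\gamma\ge1/\kappa$ by Lemma 6.

The eigenvalue $\hat\gamma$ computed in step 3 does not depend on the basis, so we evaluate it in whitened coordinates. Apply the second concentration bound with $R=\kappa/p$ and $a=1/(16\kappa)$, both to $\int zz^\top$ and to $\int_{g=0}zz^\top$. Since $\log|\mathcal L|=O(\kappa+\log D)$, with probability $0.99$ every $b$ satisfies
$$\frac{\gamma-a}{1+a}\le\hat\gamma\le\frac{\gamma+a}{1-a}.$$
So $\gamma\ge1/\kappa$ passes and $\gamma<1/(4\kappa)$ fails. With probability $0.99$, the frequency test likewise passes every $b$ with $\Pr[g\ne0]\le p$ and fails every $b$ with $\Pr[g\ne0]>4p$.

Thus all decoders survive, and all survivors are feature-like. For unambiguous weights, each survivor computes a multiple of some $x_i$. The multiple is positive because it equals $1$ on a sample. Step 4 therefore returns $A^*$ up to permutation and positive scaling. $\square$

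### A.3 Search

Take $\alpha=1$ in the binary case, and set
$$\varepsilon_0=\frac{\alpha}{24\sqrt\kappa},\qquad t=\frac{16\kappa^{3/2}}{\varepsilon_0},\qquad d_0=t^2,\qquad s_0=\lceil\kappa\ln(9\kappa)\rceil,\qquad \beta=\frac{2^{-s_0}}{9\sqrt\kappa},$$
$$\ell=\Big\lceil\kappa\ln\frac{2}{\beta\varepsilon_0}\Big\rceil,\qquad \Lambda=\frac{4(2\kappa)^\ell}{(\beta\varepsilon_0)^2},\qquad J=\lceil\log_2(2\Lambda)\rceil .$$
Then $Jt^2=\tilde O(\kappa^6/\alpha^2)$. The accuracies are $\eta=M^{-C_1}$ and $\xi=M^{-C_2}$. The constants $C_1$, $C_2$ and $C$ are chosen sufficiently large, in that order. This subsection uses only FC.

**Lemma 8 (Whitening).** From the input moments one can compute $B,\hat K,\hat Z_3,\hat Z_4$ such that, for some whitening $z$:

- $\|B\|^2\le2/(\lambda\sigma_{\min}(A^*)^2)$, and $BA^*x=R^{1/2}z$ with $\|R-I\|\le\xi$.
- $\hat K,\hat Z_3,\hat Z_4$ are within $\xi$ of $K,\int z^{\otimes3},\int z^{\otimes4}$ in Frobenius norm.

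*Proof.* The matrix $Q=A^*GA^{*\top}$ has rank $D$, and $\mathrm{eig}_D(Q)\ge\lambda\sigma_{\min}(A^*)^2$. Form $B$ from the top $D$ eigenpairs of its estimate $\hat Q$, so that $B\hat QB^\top=I$. Weyl's inequality bounds $\|B\|$.

Put $R=BQB^\top$, so that $\|R-I\|\le\|B\|^2\|Q-\hat Q\|$. Then $z=R^{-1/2}BA^*x$ is a whitening, and $K=QB^\top R^{-1/2}$. Take $\hat K=\hat QB^\top$. Obtain $\hat Z_j$ by applying $B$ to each mode of the symmetrized moment estimate and dividing by $p$. These operations amplify the input error by at most $M^{O(1)}$. $\square$

**Lemma 9.** For $H\succeq0$:

1. $T_iHT_i\preceq\Psi(H)\preceq\hat\Psi(H)\preceq\Psi(H)+2\xi\,\mathrm{tr}(H)I$ for every $i$.
2. $\mathrm{tr}\,\hat\Psi(H)\le2\kappa\,\mathrm{tr}\,H$.
3. $\dim\mathrm{Top}_\theta(H)\le\mathrm{tr}(H)/\theta^2$. If $H\succeq vv^\top$, then $\mathrm{dist}(v,\mathrm{Top}_\theta(H))\le\theta$.

*Proof.* Since $\int_{S_i}1\le1$, Cauchy–Schwarz gives
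$$(v^\top T_ia)^2=\Big(\int_{S_i}\langle v,z\rangle\langle a,z\rangle\Big)^2\le\int\langle v,z\rangle^2\langle a,z\rangle^2=v^\top\Psi(aa^\top)v .$$
Linearity extends this from $aa^\top$ to $H$. The other inequalities in item 1 follow from Lemma 8 and $\|H\|_F\le\mathrm{tr}\,H$. Item 2 follows from $\|z\|^2\le\kappa$ and $2\xi D\le1$.

For item 3, the dimension bound is immediate. Let $e$ be the component of $v$ orthogonal to $\mathrm{Top}_\theta(H)$. Then $\|e\|^4=\langle e,v\rangle^2\le e^\top He\le\theta^2\|e\|^2$. $\square$

Say that $U$ *holds* feature $i$ if $\mathrm{dist}(u_i,U)\le\varepsilon_0$.

**Lemma 10 (Expand).** If $\|P_Uu_i\|\ge\beta$, then $\mathrm{Expand}(U)$ holds $i$ and has dimension at most $\Lambda\dim U$.

*Proof.* Let $a=P_Uu_i/\|P_Uu_i\|^2$. Then $P_U\succeq\beta^2aa^\top$, $\ a-u_i\perp u_i$ and $\|a-u_i\|\le1/\beta$. By Lemma 6,
$$\|T_i^\ell a-u_i\|\le e^{-\ell/\kappa}/\beta\le\varepsilon_0/2 .$$
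Iterating Lemma 9(1) gives $\hat\Psi^\ell(P_U)\succeq\beta^2(T_i^\ell a)(T_i^\ell a)^\top$. By Lemma 9(3), $T_i^\ell a$ is within $\varepsilon_0/2$ of $\mathrm{Expand}(U)$. The dimension bound follows from Lemma 9(2,3). $\square$

**Lemma 11 (Shrink).** Let $U$ hold $i$ and have dimension $d$. With probability at least $e^{-t^2}$, the subspace $U'=\mathrm{Shrink}(U)$ holds $i$ and has dimension at most $\frac12\max(d,d_0)$.

*Proof.* Write $a=P_Uu_i/\|P_Uu_i\|=u_i\cos\varphi+e\sin\varphi$, where $e\perp u_i$ is a unit vector and $0\le\sin\varphi\le\varepsilon_0$. Decompose $\omega=sa+\omega'$, with $s\sim\mathcal N(0,1)$ independent of $\omega'\perp a$.

We have $\mathbb E\|T_i\omega'\|^2\le\mathrm{tr}\,T_i^2\le\kappa$ and $\mathbb E\|\omega'\|^2\le d$. By Markov's inequality, with probability at least $1/2$ both $\|T_i\omega'\|\le2\sqrt\kappa$ and $\|\omega'\|^2\le4d$. Independently, $s\in[t,t+1]$ with probability at least $(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge2e^{-t^2}$. Assume all these events.

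By Lemma 9, $\mathrm{dist}(T_i\omega,U')\le6\sqrt\kappa$. Since $T_i\omega=su_i\cos\varphi+sT_ie\sin\varphi+T_i\omega'$,
$$\cos\varphi\cdot\mathrm{dist}(u_i,U')\le\Big(1-\frac1\kappa\Big)\varepsilon_0+\frac{8\sqrt\kappa}{t}=\Big(1-\frac1{2\kappa}\Big)\varepsilon_0 .$$
As $\cos\varphi\ge1-\varepsilon_0^2\ge1-1/(2\kappa)$, the subspace $U'$ holds $i$. Finally,
$$\dim U'\le\frac{2\kappa\|\omega\|^2}{36\kappa}\le\frac{4d_0+4d}{18}\le\frac12\max(d,d_0).\qquad\square$$

**Lemma 12 (Certificate of progress).** Let $U$ be live, and let $\mathcal F\subseteq[D]$ satisfy $\|P_Uf_j\|\le\eta$ for all $j\in\mathcal F$. Then $\|P_Uu_i\|\ge\beta$ for some $i\notin\mathcal F$.

*Proof.* Liveness gives $\|\Psi(P_U)\|\ge1/(4\kappa)-2\xi D>1/(9\kappa)$. Now $\Psi(P_U)=\int\|P_Uz\|^2zz^\top$ and $\int zz^\top=I$. So some outcome $x$, with whitened image $z$, has $\|P_Uz\|\ge1/(3\sqrt\kappa)$.

We approximate this $z$ by a combination of the $f_j$ whose $\ell_1$ norm does not depend on $D$. We have $z=Fc$, where $c=G^{-1}x$ and $\|c\|\le\kappa$. Put $E=I-G/r$. By Lemma 6, $0\preceq E\preceq(1-1/\kappa)I$ and $\|E\|_{1\to1}\le2$. Define
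$$c'=\frac1r\sum_{s=0}^{s_0-1}E^sx=(I-E^{s_0})c .$$
Then $\|c'\|_1\le2^{s_0}$ and $\|c'\|\le\kappa$. Since $E$ commutes with $G$,
$$\|z-Fc'\|=\|E^{s_0}G^{1/2}c\|\le e^{-s_0/\kappa}\|z\|\le\frac1{9\sqrt\kappa}.$$
The indices in $\mathcal F$ contribute at most $\eta\sqrt D\,\kappa\le1/(9\sqrt\kappa)$ to $\|P_UFc'\|$. Hence
$$\sum_{i\notin\mathcal F}|c'_i|\,\|P_Uf_i\|\ge\frac1{9\sqrt\kappa}.$$
Therefore some $i\notin\mathcal F$ has $\|P_Uu_i\|\ge\|P_Uf_i\|\ge\beta$. $\square$

### A.4 Decoding

Let $c_i=1$ in the binary case and $c_i=1/\|f_i\|$ in the continuous case, so that $1\le c_i\le\lambda^{-1/2}$. Call $\hat v$ a *copy* of feature $i$ if $\|\hat v-c_if_i\|\le\eta$. On inputs $\|v\|\le1$, we require two properties of Finish:

- *Soundness:* it either rejects or returns a copy of some feature.
- *Completeness:* if $\|v-f_i\|\le2\varepsilon_0$, it returns a copy of feature $i$.

We will use the elementary bound
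$$\mathrm{dist}(g,\{0,1\})\le2|g^2-g|.\tag{1}$$

**Lemma 13 (Binary weights).** In the setting of Theorem 2, there is a sound and complete Finish that runs in time $M^{O(1)}$.

*Proof.* For $g=\langle v,z\rangle$, let $\Gamma(v)=\int(g^2-g)^2$. Its estimate is
$$\hat\Gamma(v)=\langle\hat Z_4,v^{\otimes4}\rangle-2\langle\hat Z_3,v^{\otimes3}\rangle+\|v\|^2 .$$
On $\|v\|\le2$, the values and the gradients of $\Gamma$ and $\hat\Gamma$ differ by $O(\xi)$.

Run $O(\log(1/\xi))$ steps $v\leftarrow v-\frac14\nabla\hat\Gamma(v)$, rejecting if $\|v\|$ exceeds $2$. Return the final $v$ if
$$\lambda/2\le\|v\|^2\le2,\qquad\hat\Gamma(v)\le\eta^2/8,\qquad\mathrm{eig}_2\big(\hat\Psi(vv^\top)\big)\le1-\tfrac1{2\kappa},$$
and reject otherwise.

*Completeness.* On the ball $\|v-f_i\|\le2\varepsilon_0$ we have $|g-x_i|\le1/12$. There the Hessian $\nabla^2\Gamma=\int(12g^2-12g+2)zz^\top$ lies between $I$ and $4I$. As $\nabla\Gamma(f_i)=0$, a step changes the distance $d$ from $f_i$ to at most $\frac34d+O(\xi)$. So the iterates stay in the ball and end within $O(\xi)$ of $f_i$.

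At $f_i$ we have $\|f_i\|^2\in[\lambda,1]$, $\ \Gamma(f_i)=0$ and $\Psi(f_if_i^\top)=T_i$. The tested quantities differ from their values at $f_i$ by $O(\kappa\xi)$. All three tests therefore pass.

*Soundness.* An accepted $v=Fw$ has $\int g^2\le2$ and $\Gamma(v)\le\eta^2/4\le\delta$. Rigidity gives $w'\in\{0,1\}^D$ with $\|w-w'\|_\infty\le1/(4r)$. The functional $g'=\langle w',x\rangle$ is integer-valued and within $1/4$ of $g$, so it is the nearest integer to $g$. By (1),
$$\|v-Fw'\|^2=\int(g-g')^2\le4\Gamma(v)\le\eta^2 .$$
The first test excludes $w'=0$. Suppose $w'_i=w'_j=1$ with $i\ne j$. Then $g\ge1-\eta\sqrt\kappa$ on $S_i\cup S_j$, so
$$\hat\Psi(vv^\top)\succeq(1-2\eta\sqrt\kappa)\int_{S_i\cup S_j}zz^\top .$$
The last integral fixes both $f_i$ and $f_j$, which contradicts the third test. Hence $w'$ is a coordinate vector. $\square$

**Lemma 14 (Continuous weights).** In the setting of Theorem 4, there is a Finish that is sound and complete except with any prescribed probability $\pi$. It uses $M^{O(1)}\log(2/\pi)$ time and fresh samples.

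*Proof.* We use the standard splitting of Gaussian noise. Let $y^\pm=y\pm\zeta'$, with $\zeta'$ an independent copy of $\zeta$. Given $x$, these are independent with mean $A^*x$ and covariance $2\sigma^2I$. Define
$$\phi(x)=\Pr[\langle v,By^+\rangle\ge\alpha/2\mid x],\qquad T=\int\phi\,zz^\top,\qquad\tau=\frac{\eta^2}{36\kappa^2L}.$$
The random matrix
$$p^{-1}\,\mathbf 1_{\langle v,By^+\rangle\ge\alpha/2}\;B\big(y^-y^{-\top}-2\sigma^2I\big)B^\top$$
has mean $R^{1/2}TR^{1/2}$, which is within $O(\xi)$ of $T$. Its entries have variance $M^{O(1)}$. Medians of means thus give a symmetric $\hat T$ with $\|\hat T-T\|\le\tau^3$. Similarly we estimate $\int\phi$ within $\tau^3$.

Accept if the latter estimate is at most $2$, $\ \mathrm{eig}_1(\hat T)\ge1-2\tau^3$ and $\mathrm{eig}_2(\hat T)\le1-1/(2\kappa)$. In that case return the top unit eigenvector $\hat v$, with the sign that makes $\langle\hat Z_3,\hat v^{\otimes3}\rangle\ge0$.

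We first show that, upon acceptance,
$$u_i^\top\hat Tu_i\ge1-8\kappa L\tau\quad\Longrightarrow\quad\|\hat v-u_i\|\le\eta.\tag{2}$$
If $\varphi$ is the angle between $u_i$ and $\hat v$, then $u_i^\top\hat Tu_i\le1+\tau^3-\sin^2\varphi/(2\kappa)$. Hence $2\sin^2\varphi\le36\kappa^2L\tau=\eta^2$, and $\hat v$ is within $\eta$ of $\pm u_i$. The sign is correct because $\int\langle u_i,z\rangle^3\ge\alpha$.

*Completeness.* If $\|v-f_i\|\le2\varepsilon_0$, then $|\langle v,BA^*x\rangle-x_i|\le\alpha/4$. The Gaussian tail bound and the assumption on $\sigma$ give
$$|\phi-\mathbf 1_{S_i}|\le\exp\Big(-\frac{\alpha^2\lambda\,\sigma_{\min}(A^*)^2}{128\sigma^2}\Big)\le\tau^3\min(1,p).$$
So $\int\phi\le1+\tau^3$ and $\|\hat T-T_i\|\le2\tau^3$. The tests pass by Lemma 6, and (2) applies.

*Soundness.* Upon acceptance, let $g=\langle\hat v,z\rangle=\langle w,x\rangle$. Then $\int g^2=1$, $\ \int(1-\phi)g^2\le3\tau^3$ and $\int\phi\le3$. Hence $\sup|g|\ge1/2$, so $|w_i|\ge1/(2r)$ for some $i$.

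The density bound gives $\int_{S_i}\mathbf 1_{|g|\le\tau}\le4rL\tau$, while $\int(1-\phi)\mathbf 1_{|g|>\tau}\le3\tau$. Therefore
$$u_i^\top(I-T)u_i\le\frac1\lambda\int_{S_i}(1-\phi)\le7\kappa L\tau,$$
and (2) applies. $\square$

### A.5 Proof of the Main Theorems

We first analyze Algorithm 2 with a sound and complete Finish. Suppose inductively that $\hat f_1,\dots,\hat f_{a-1}$ are copies of distinct features, which form a set $\mathcal F$.

For $j\in\mathcal F$, the space $N^\perp$ contains a vector within $\eta$ of $f_j$, and these vectors span it. Thus $\|P_Nf_j\|\le\eta$ for $j\in\mathcal F$. For $i\notin\mathcal F$, the bound $G\succeq\lambda I$ gives
$$\|P_Nf_i\|\ge\inf_{b\in\mathbb R^{\mathcal F}}\Big(\sqrt{\lambda(1+\|b\|^2)}-\eta\sqrt D\,\|b\|\Big)\ge\tfrac34\sqrt\lambda.\tag{3}$$
Consequently, step 3 accepts a copy exactly when its feature is new.

By Lemma 9(1), $\|\hat\Psi(P_U)\|\ge\|P_Uu_i\|^2$ for every subspace $U$. So $U$ is live whenever $\|P_Uu_i\|\ge1/(2\sqrt\kappa)$ for some $i$. In particular, $N$ is live by (3). Step 2 then keeps $U$ live and inside $N$.

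Consider one repetition, conditioned on the past. Lemma 12 supplies $i\notin\mathcal F$ with $\|P_Uu_i\|\ge\beta$. By Lemmas 10 and 11 and the choice of $J$, with probability at least $e^{-Jt^2}$ the subspace $V$ holds $i$ and $\dim V\le\frac12\max(\dim U,d_0)$. Assume this event.

*Case $\dim U>d_0$.* The vector $P_Nu_i$ is within $\varepsilon_0$ of the subspace $P_NV\subseteq N$. So the projection of $u_i$ onto $P_NV$ has norm at least $\frac34\sqrt\lambda-\varepsilon_0\ge1/(2\sqrt\kappa)$. Thus $P_NV$ is live, and it replaces $U$.

*Case $\dim U\le d_0$.* Consider the ball in $V$ of radius $\varepsilon_0/2$ centered at $(1-\varepsilon_0/2)P_Vf_i$. It lies in the unit ball, and all its points are within $2\varepsilon_0$ of $f_i$. The random point falls in it with probability at least $(\varepsilon_0/2)^{d_0}$, and then a new feature is found.

Each feature requires at most $\log_2D$ halvings. The expected total number of repetitions is therefore at most
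$$D\,e^{Jt^2}\big(\log_2D+(2/\varepsilon_0)^{d_0}\big)\le\exp\big(\tilde O(\kappa^6/\alpha^2)\big)\,D\log D .$$

At the end, after reordering, $[\hat f_1,\dots,\hat f_D]$ is within $\eta\sqrt D$ of $F\,\mathrm{diag}(c_i)$, whose least singular value is at least $\sqrt\lambda$. Since $A^*=KF^{-\top}$, the output is within $M^{O(1)}\eta\le\epsilon$ of $A^*\mathrm{diag}(c_i)^{-1}$.

**Proof of Theorem 2.** Combine this analysis with Lemma 13. $\square$

**Proof of Corollary 3.** In model 1, let $\zeta'$ be an independent copy of $\zeta$. The law of $\zeta+\sqrt{-1}\,\zeta'$ is invariant under multiplication by unit complex numbers, so all its tensor moments of positive order vanish. Hence the real part of $(y+\sqrt{-1}\,\zeta')^{\otimes j}$ has mean $\mathbb E[(A^*x)^{\otimes j}]$.

In model 2, if $v_1,\dots,v_4$ are the indicator vectors of the words, then $r^jv_1\otimes\dots\otimes v_j$ has this mean.

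In both models the entries have variance $M^{O(1)}$. Chebyshev's inequality and a union bound give the required accuracy from $M^{O(1)}$ samples. Markov's inequality bounds the running time. $\square$

**Proof of Theorem 4.** Estimate the moments as in Corollary 3. Stop Algorithm 2 after $n_1$ repetitions, where $n_1$ is $100$ times the bound on their expected number. Use Lemma 14 with $\pi=1/(100n_1)$. The moment estimates, the calls to Finish and the cutoff each cause failure with probability at most $0.01$. $\square$

### A.6 Proof of Proposition 1

**(a)** Given the support $S$, we have $\mathbb E[\langle w,x\rangle^2\mid S]\ge s^2\sum_{j\in S}w_j^2$. Averaging over all $S$ gives condition 3, and averaging over $S\not\ni i$ gives condition 4.

Now let $g=\langle w,x\rangle$, with $w_i\ne0$ and another non-zero entry. By the density assumption, $g\ne0$ almost surely on $S_i$. So $h=x_i$ has $\mathbb E[h^2\mathbf 1_{g=0}]=0$ although it is not a multiple of $g$. Hence $g$ is not feature-like.

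**(b)** Let $S$ be the support before deletion, and put $v=\theta(1-\theta)$. Given $S$, the weights in $S$ are independent with variance $v$. This gives condition 3. Conditioning also on the deletion of coordinate $i$ gives condition 4.

Suppose $\mathbb E[(g^2-g)^2]\le\delta p$ and $|w_i|>1/(4r)$. Some $S\ni i$ has $\mathbb E[(g^2-g)^2\mid S]\le\delta$. In the orthonormal product basis for this conditional law, the coefficient of $g^2-g$ on the pair $\{i,j\}$ is $2vw_iw_j$. Bessel's inequality and Cauchy–Schwarz give
$$\sum_{j\in S\setminus\{i\}}|w_j|\le2r^{3/2}\sqrt\delta/v .$$
Also, some outcome of this conditional law has $x_i=1$ and $(g^2-g)^2\le\delta/(1-\theta)$. By (1), $\mathrm{dist}(w_i,\{0,1\})\le4r^{3/2}\sqrt\delta/v$. This equals $1/(4r)$ for $\delta=v^2/(256r^5)$.

**(c)** Write $\lambda_0$ for the GCC parameter. Put $p=6k/D$, $\ \lambda=\lambda_0/12$ and $\rho=m/(6kD)$. The hypotheses are GCC, the decay condition $\Pr[x_i\le a\mid x_i\ne0]\le a^q$ for some $q\ge1$, and
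$$m\le c\,kD^{1-1/q}\lambda_0^{4+4/q}\big/r^{5+6/(q+1)} .$$
The binary case corresponds to $q=\infty$.

Decay gives $\mathbb E[x_i^2\mid x_i\ne0]\ge1/3$, so condition 2 holds. Also $G\succeq2\lambda I$ and $G_{ij}\le\rho$ for $i\ne j$. Splitting $S_i$ at $x_i=a$ gives $\int_{S_i}x_j\le\rho/a+a^q$. Optimizing over $a$, we get
$$\int_{S_i}x_j\le\rho':=2\rho^{q/(q+1)} .$$
Since $5+6/(q+1)\ge4+4/q$, a small enough $c$ ensures $\rho'\le\lambda^4/(128r^4)$. For $h=\sum_{j\ne i}w_jx_j$, Cauchy–Schwarz gives $h^2\le r\sum_{j\ne i}w_j^2x_j$. Hence
$$\int_{S_i}h^2\le r\rho'\sum_{j\ne i}w_j^2.\tag{4}$$
Subtracting (4) from $\int h^2\ge2\lambda\sum_{j\ne i}w_j^2$ proves condition 4.

Let $g=\langle w,x\rangle$ be feature-like, with $\int g^2=1$. Then $\sup|g|\ge1/2$, so some $|w_i|\ge1/(2r)$. Put $h=g-w_ix_i$. Outside $S_i$ we have $h=g$, so (4) gives $\int_{g=0}h^2\le\kappa\rho'\int h^2$. If $h\ne0$, Definition 2 gives
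$$\int_{g=0}h^2\ge\frac1{4\kappa}\min_a\int(h-ag)^2=\frac{\int h^2}{4\kappa}\min_a\int(g-ah)^2\ge\frac{\lambda w_i^2}{4\kappa}\int h^2 .$$
This forces $\rho'\ge\lambda^3/(16r^4)$, a contradiction. So $g=w_ix_i$.

Finally, let $x$ be binary, with $\int g^2\le2$ and $\int(g^2-g)^2\le\delta=\lambda/(256r^2)$. Then $\|w\|^2\le2/\lambda$. On $S_i$ we have $g=w_i+h$, and $\int_{S_i}1\ge\lambda$. By (1), (4) and the triangle inequality,
$$\sqrt\lambda\,\mathrm{dist}(w_i,\{0,1\})\le\sqrt{2r\rho'/\lambda}+2\sqrt\delta\le\frac{\sqrt\lambda}{4r}.\qquad\square$$

### A.7 Proof of Theorem 5

**(a)** Let $D=2r$, and let $h_0=\mathbf 1,h_1,\dots,h_{D-1}$ be the columns of a Hadamard matrix. Take $x$ uniform on the $2(D-1)$ points $(\mathbf 1\pm h_a)/2$ with $a\ge1$. Each point has $r$ ones, and each marginal is $1/2$. Also $\mathbb E[xx^\top]\succeq I/4$, because $\sum_{a\ge0}h_ah_a^\top=DI$.

The points with $x_i=0$ are $(\mathbf 1-h_a(i)h_a)/2$. Using $\sum_{a\ge0}h_a(i)h_a=De_i$, we get
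$$\sum_{a\ge1}\langle w,\mathbf 1-h_a(i)h_a\rangle^2=D\Big[\Big(\sum_{j\ne i}w_j\Big)^2+\sum_{j\ne i}w_j^2\Big].$$
This gives condition 4 with $\lambda p=1/8$.

For $s\in\{\pm1\}^{D-1}$, let $A_s$ fix $\mathbf 1$ and send $h_a$ to $s_ah_a$. The law of $A_sx$ does not depend on $s$. The decoder of the first feature is proportional to $\mathbf 1+\sum_as_ah_a(1)h_a$, and these $2^{D-1}$ directions are distinct. Each must be listed with probability at least $1/2$, so the expected size of the list is at least $2^{D-2}$.

**(b)** We use two known results:

- If uniquely satisfiable 3-CNFs on $n_0$ variables can be solved in randomized time $2^{\varepsilon n_0}$ for every $\varepsilon>0$, then randomized ETH fails (Calabro et al., 2008).
- For every $\varepsilon>0$, a 3-CNF can be rewritten, in time $2^{\varepsilon n_0}\mathrm{poly}(n_0)$, as a disjunction of at most $2^{\varepsilon n_0}$ 3-CNFs on the same variables with $O_\varepsilon(n_0)$ clauses each (Impagliazzo et al., 2001).

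It therefore suffices to reduce from formulas with $O(n_0)$ clauses and exactly one solution.

*Construction.* Create one item for each literal, one for each satisfying assignment of each clause, and then a twin of every item. This gives $n=O(n_0)$ items. We impose two kinds of constraints:

- Exactly one item is selected from each *group*. The groups are the pairs of opposite literals, the sets of items of one clause, and the pairs of twins.
- At most one item is selected from each *conflict*. A conflict is a clause item together with a literal that it contradicts.

Exactly one selection $a\in\{0,1\}^n$ is valid, and it encodes the solution.

Let $y=(u,y_0)\in\mathbb R^{n+1}$ equal $(0,1)$ with probability $1/2$. Otherwise let it be uniform on the following $O(n)$ points:

- $(e_j,1)$ for each item $j$;
- $(\mathbf 1_C,1)$ and $(\mathbf 1_C,2)$ for each group $C$;
- $(\mathbf 1_C,1)$ for each conflict $C$.

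This law and its moments can be computed without knowing $a$. Put $x=(u,x_0)$, with $x_0=y_0-\langle a,u\rangle$. Then $x$ is binary, $\|x\|_1\le8$ and $y=A^*x$, where $A^*$ has columns $(e_j,a_j)$ and $(0,1)$. Both $A^*$ and its inverse have norm at most $1+\sqrt n$.

*Facet conditions.* Every listed point has probability $\Omega(1/n)$. For twins $j,j'$ with $a_j=1$, the facet $x_0=0$ contains points with $u=e_j$ and $u=e_j+e_{j'}$. These give condition 4 on this facet, with $p=1$ and $\lambda=\Omega(1/n)$.

The facet $u_j=0$ contains the observations $(0,1)$ and $(e_l,1)$ for $l\ne j$. They contribute
$$\tfrac12w_0^2+\Omega(1/n)\sum_{l\ne j}\big(w_l+(1-a_l)w_0\big)^2\ \ge\ \Omega(1/n)\Big(w_0^2+\sum_{l\ne j}w_l^2\Big),$$
where $l$ ranges over items. Including $l=j$ gives condition 3. Hence $\kappa=O(n)$.

*Rigidity.* Let $g=cy_0+\langle b,u\rangle$ have $\mathbb E[(g^2-g)^2]\le\delta$. For a small enough $\delta=\Omega(1/n)$, the value of $g$ at every point is within $1/100$ of $\{0,1\}$. So $c$ is within $1/100$ of some $c'\in\{0,1\}$, and each $b_j$ is within $2/100$ of an integer $b'_j$. The rounded functional is integer-valued and within $17/100$ of $\{0,1\}$, so it is binary.

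If $c'=0$, then $b'\in\{0,1\}^n$. If $c'=1$, then $-b'$ is a valid selection, so $b'=-a$. In either case the coefficient vector $w=(b+ca,c)$ of $g$ is entrywise within $3/100<1/(4r)$ of a binary vector.

*Conclusion.* The decoder of $x_0$ is proportional to $(-a,1)$, so checking each list element finds the solution. An approximation of $A^*$ within $1/3$ also reveals $a$, by rounding. Running time $2^{o(\kappa)}\mathrm{poly}(D)$ for either task would solve the formula in time $2^{o(n_0)}$. $\square$
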